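# Budgeted Maximum Coverage and the Integrality Gap of Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

In the budgeted maximum coverage problem one selects sets of total cost at most $L$ so as to cover elements of the greatest total weight. The optimal approximation factor is $1-\frac1e$, and its optimality can be derived from the hardness of set cover. We ask whether the two problems are difficult on the same set systems. Let $\beta$ be the largest integrality gap of the set cover LP over all subsystems of the input. We give a deterministic polynomial time algorithm with factor $1-\frac1e+e^{-O(\beta)}$. For all large $\beta$ this is best possible up to the constant in the exponent, unless $P=NP$. We also prove a converse. If on every subsystem, for all costs and weights, the coverage LP can be rounded within $1-\frac1e+\epsilon$ while keeping the budget in expectation, then $\beta=O(\epsilon^{-16})$. Thus a class of set systems admits such a rounding with a constant $\epsilon>0$ if and only if its set cover gap $\beta$ is bounded.

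## 1 Introduction

An instance of the *budgeted maximum coverage problem* consists of sets $\mathcal S=\{S_1,\dots,S_m\}$ with costs $c_i>0$, a domain $X$ of $n$ elements with weights $w_u\ge0$, and a budget $L$. We seek a collection of cost at most $L$ that covers as much weight as possible. Khuller, Moss and Naor [KMN99] gave a $(1-\frac1e)$-approximation. They also showed that any better constant, applied repeatedly, would approximate set cover within less than $\ln n$. This suggests a question: does the implication reverse? That is, when set cover is easy on a class of set systems, can one beat $1-\frac1e$ on that class? The direct attempt fails, since trimming a cover of cost $\beta L$ to the budget guarantees only a $1/\beta$ fraction of its weight.

We study the question through the standard linear relaxations. For a vector $x\ge0$, put $x(u)=\sum_{i:u\in S_i}x_i$. A *subsystem* is obtained by deleting sets and elements. The *gap* $\beta(\mathcal S,c)$ is the largest integrality gap of the set cover LP over all subsystems. Equivalently, it is the least $\beta\ge1$ such that, for every $x\geq 0$, the elements with $x(u)\ge1$ can be covered by sets in the support of $x$ at cost at most $\beta\,c\cdot x$. It is at most $1+\ln\max_i|S_i|$ [C79].

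The coverage relaxation is

$$LP=\max\Big\{\sum_u w_u\min\{1,x(u)\}\;:\;c\cdot x\le L,\ x\in[0,1]^m\Big\}.\tag{1}$$

The *advantage* $\epsilon(\mathcal S,c)$ is the largest $\epsilon$ with the following property: for every subsystem, all weights and every budget, some random collection of expected cost at most $L$ covers expected weight at least $(1-\frac1e+\epsilon)LP$. We take expected cost here because, with a strict budget, (1) has a gap even for disjoint sets. Independent rounding shows that the advantage is nonnegative. We write $\beta(\mathcal S)$ and $\epsilon(\mathcal S)$ for the worst values over all costs.

Small gaps occur in the location problems that motivated [KMN99]. Consider the market share problem [MZH83] in the plane, where a client has up to $t$ addresses, each with its own travel radius. Or consider discretionary facilities [BLF92], where a customer follows a path of at most $t$ horizontal and vertical segments and is served by any facility on it. In both cases the gap is $O(t^2)$, whatever the costs of the sites.

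Factors above $1-\frac1e$ are known in several special cases, including bounded frequency [AS04] and unit cost geometric instances amenable to local search [CDRS18]. Constant set cover gaps are known for many geometric systems [V10, CGKS12], and they transfer to partial set cover [IV18, CQZ19]. The closest work to ours is by Bhore, Chan and Manurangsi [BCM26]. They assume that the LP for *packing* disjoint sets can be rounded efficiently within a factor $C$ on all subsystems, and they improve on $1-\frac1e$ by $\Omega(1/C^2)$, up to the weight of one set. They remark that it is surprising that their reduction goes to packing rather than to set cover. Their assumption fails for both location problems above when $t\ge2$, since these contain the vertex cover systems of all complete graphs.

We show that set cover gives the exact criterion for rounding (1) beyond $1-\frac1e$. For every set system,

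$$e^{-O(\beta(\mathcal S))}\;\le\;\epsilon(\mathcal S)\;\le\;O\big(\beta(\mathcal S)^{-1/16}\big).$$

The lower bound comes with a deterministic polynomial time algorithm that obeys the budget strictly and has factor $1-\frac1e+e^{-O(\beta)}$. The algorithm does not know $\beta$ and never solves a set cover instance. The upper bound strengthens the implication of [KMN99] for LP roundings: a constant advantage forces a constant gap, and not merely one below $\ln n$. The exponential form of the first bound and the polynomial form of the second are both necessary. Our constants are poor, and we have not tried to improve them.

Several ingredients are borrowed. The enumeration is from [KMN99]. Comparing the greedy heuristic with (1) appears in [CQZ19], and running it from a favorable initial collection appears in [BCM26]. Our entropy bound for subsets of a random sample is of the kind used for the sunflower lemma [T20]. Conditioning on a few random coordinates to remove correlations follows [RT12] and, for hypergraphs of small codegree, [KS23]. The hardness proof is a sparse version of Feige's [F98], in the spirit of [T01].

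Section 2 describes the algorithm, and Section 3 relates its guarantee to the gap. Section 4 proves the converse. Section 5 gives the hardness result and the extremal examples.

## 2 The Seeded Greedy Algorithm

For a collection $G$, let $c(G)$ be its cost, $w(G)$ the weight it covers, and $\bar w(G)$ the weight it leaves uncovered. Let $W_i'$ be the weight of the elements of $S_i$ not covered by the current collection, and call $W_i'/c_i$ the *density* of $S_i$. The greedy heuristic repeatedly adds a set of maximum density.

Our first algorithm outputs an ordering of $\mathcal S$. The *curve* $\varphi$ of an ordering is the piecewise linear function through the points $(c(G),w(G))$, where $G$ ranges over the prefixes. Leaving aside trivial instances, we scale so that $L=LP=1$ and assume $c(\mathcal S)>1$. Fix an optimal solution $x$ of (1) and put $z_u=\min\{1,x(u)\}$, so that $\sum_uw_uz_u=1$.

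Let $\mu=e^{-1/4}$ and $P_0=1-\frac54\mu>0$. The line $P_0+\mu t$ is tangent to $1-e^{-t}$ at $t=\frac14$. Define the *profit* of $G$ as $P(G)=w(G)-\mu c(G)$. We look for a collection whose profit exceeds $P_0$.

Let the random *seed* $A$ contain each $S_i$ independently with probability $x_i/4$. Let $\pi_u$ be the probability that it misses $u$, and define

$$s_u=1-\pi_u-(1-\mu)z_u,\qquad s=\sum_uw_us_u .$$

Let $X_0=\{u:\frac12\le x(u)\le2\}$, $w_{ij}=w(S_i\cap S_j\cap X_0)$ and $d_i=w_{ii}$. Note that $w(X_0)\le2$ and $\sum_ix_id_i\le2$. Let $D_i$ be the weight of the elements of $S_i\cap X_0$ missed by $A$, minus $\mu c_i$. Finally, put

$$Q(A)=\frac12\sum_ix_i\Big(D_i+\frac{D_i^2}{d_i+c_i}\Big),\qquad \Delta=\sum_ix_i\frac{\mathbb E D_i^2}{d_i+c_i},\qquad\theta=\max\{0,\mathbb EQ\},$$

$$\Psi(A)=P(A)+\frac{2\theta Q(A)-\theta^2}{16}.$$

Apart from its cost term, $\Psi$ is quadratic in the indicators of the missed elements. Its conditional expectations can therefore be computed in polynomial time.

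**Algorithm 1:**

```
Solve the relaxation (1)
Find A with Ψ(A) ≥ E[Ψ] by the method of conditional expectations
H ← A
While some set has density greater than μ with respect to H
        add to H a set of maximum density
Order the sets of H by the greedy heuristic, starting from ∅
Append the remaining sets by the greedy heuristic, and output the ordering
```

**Lemma 1:** We have $s\ge0$, $\ \mathbb EP(A)\ge P_0+s$, $\ w(X_0)\ge1-100s$, and $\Delta\le2\theta+100s$.

**Proof:** Since $\pi_u\le e^{-x(u)/4}$ and $1-e^{-t/4}$ is concave, $s_u\ge0$. Moreover, $\mathbb Ew(A)=1-\mu+s$ and $\mathbb Ec(A)\le\frac14$, which gives the bound on the profit.

If $x(u)<\frac12$, then $s_u\ge\big(2(1-e^{-1/8})-(1-\mu)\big)z_u$. If $x(u)>2$, then $s_u\ge\mu-\mu^2$. In both cases $z_u\le100s_u$, and the bound on $w(X_0)$ follows.

Finally, $\pi_u\ge\mu-s_u$, so $x(u)\pi_u\ge\mu z_u-s_u$. Hence

$$\sum_ix_i\mathbb ED_i\ge\sum_{u\in X_0}w_u(\mu z_u-s_u)-\mu=-\mu\sum_{u\notin X_0}w_uz_u-\sum_{u\in X_0}w_us_u\ge-100s .$$

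Thus $2\theta\ge2\,\mathbb EQ\ge\Delta-100s$. □

**Lemma 2:** The collection $H$ satisfies $P(H)\ge\Psi(A)$.

**Proof:** Let $I=\{i:D_i>0\}$ and $\chi=\sum_{i\in I}x_iD_i\le2$. Since $|D_i|\le d_i+c_i$, we have $Q(A)\le\chi$, and so $2\theta Q(A)-\theta^2\le\chi^2$. Every step of the loop increases the profit, so we may assume $\chi>0$.

Suppose the loop has so far covered new weight $g\le\chi/4$. Elements of $X_0$ have $x(u)\le2$, and therefore

$$\sum_{i\in I}x_i(W_i'-\mu c_i)\ge\chi-2g\ge\chi/2 .$$

Since $c\cdot x\le1$, some set has density at least $\mu+\chi/2$. The next step thus gains profit at least $\frac{\chi/2}{\mu+\chi/2}\ge\chi/4$ per unit of new weight. Such steps continue until $g>\chi/4$, so $P(H)\ge P(A)+\chi^2/16$. □

**Lemma 3:** Let $\gamma=s+\theta^2/16$. The output of Algorithm 1 satisfies $\varphi(1)\ge1-\frac1e+\min\{\frac18,\frac\gamma e\}$.

**Proof:** By Lemmas 1 and 2, $P(H)\ge\mathbb E\Psi\ge P_0+\gamma$. Put $t=c(H)$. The curve is concave on $[0,t]$, so if $t\ge1$ then $\varphi(1)\ge w(H)/t\ge\mu>1-\frac1e+\frac18$.

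Suppose $t<1$. The tangent line gives $1-\varphi(t)\le e^{-t}-\gamma$. For each prefix $G\supseteq H$, the maximum density is at least

$$\sum_ix_iW_i'\ \ge\sum_{u\text{ uncovered}}w_uz_u\ \ge\ 1-w(G).$$

Hence $\varphi'\ge1-\varphi$ beyond $t$, and $1-\varphi(1)\le e^{t-1}(e^{-t}-\gamma)\le(1-\gamma)/e$. □

## 3 The Performance Guarantee

It remains to show that $s$ and $\Delta$ cannot both be tiny when the gap is small. A tiny $\Delta$ means that pairs of sets overlap very little. We show that a random sample of such sets contains no cheap collection that covers nearly everything.

The next lemma concerns an arbitrary finite list of sets, possibly with repetitions, over a weighted domain $X$. In it, $w_{ij}=w(S_i\cap S_j)$ and $d_i=w(S_i)$. A *$q$-sample* $R$ contains each index independently with probability $q$. We write $R_i$ and $T_i$ for the indicators of $i\in R$ and $i\in T$.

**Lemma 4:** Let $0<q<\frac1{2e}$, $K\ge1$, $B=e^{2K+1}$ and $\sigma_i=(\sum_{j\ne i}w_{ij}^2)^{1/2}$. If $R$ is a $q$-sample and $T$ is any random subset of $R$, then

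$$w(X)\le B\,\mathbb E\bar w(T)+\frac1K\,\mathbb E\sum_{i\in T}d_i+\frac{q\sum_id_i}{\ln\frac1{2eq}}+2B\sum_i\sigma_i .$$

**Proof:** Number the sets so that $d_1\ge d_2\ge\cdots$. Let $\rho_i=\Pr[T_i=1\mid T_1,\dots,T_{i-1}]$. Call $i$ *forced* if $\rho_i>\frac12$, and let $f_i$ be the indicator of this event.

We first bound the contribution of forced sets. Since $T\subseteq R$, each value $U$ of $T\cap\{1,\dots,k\}$ has probability at most $q^{|U|}$. The entropy of $(T_1,\dots,T_k)$ is therefore at least $\sum_{i\le k}\mathbb E\rho_i\ln\frac1q$. By the chain rule it is at most $\sum_{i\le k}\mathbb E[\rho_i\ln\frac e{\rho_i}]$. Hence $\sum_{i\le k}\mathbb E[\rho_i\ln\frac{\rho_i}{eq}]\le0$. The function $\rho\ln\frac\rho{eq}$ is always at least $-q$, so

$$\ln\tfrac1{2eq}\cdot\sum_{i\le k}\mathbb E[f_i\rho_i]\le qk .$$

This holds for every $k$, and the $d_i$ are nonincreasing. Summation by parts gives

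$$\sum_id_i\,\mathbb E[f_i\rho_i]\le\frac{q\sum_id_i}{\ln\frac1{2eq}}.\tag{2}$$

Next, give each element $u$ a *mass*, initially $w_u$, and a *hazard*, initially $0$. Reveal $T_1,T_2,\dots$ in order. If $i$ is forced, nothing changes at step $i$. Otherwise, for every $u\in S_i$ of hazard less than $K$, multiply its mass by $\frac{1-T_i}{1-\rho_i}$ and add $\rho_i$ to its hazard. Each mass is a martingale. It never exceeds $Bw_u$, since hazards stay below $K+\frac12$ and $\frac1{1-\rho}\le e^{2\rho}$ for $\rho\le\frac12$.

Let $y_i$ be the mass of $S_i$ just before step $i$. Step $j<i$ changes the mass of $S_i$ with conditional variance at most $B^2w_{ij}^2$. Therefore

$$\mathbb E|y_i-d_i|\le B\sigma_i.\tag{3}$$

The expected final mass of the domain is $w(X)$. An element with positive final mass is of at least one of three kinds.

1. It is not covered by $T$. These elements have expected mass at most $B\,\mathbb E\bar w(T)$.
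2. Its final hazard is at least $K$. Each increment of hazard is determined before its step. By the martingale property, the expected sum over elements of final mass times final hazard is at most $\sum_i\mathbb E[\rho_iy_i]$. So these elements have expected mass at most $\frac1K\sum_i\mathbb E[\rho_iy_i]$.
3. It lies in a forced set of $T$. Again by the martingale property, these elements have expected mass at most $\sum_i\mathbb E[f_iT_iy_i]=\sum_i\mathbb E[f_i\rho_iy_i]$.

In the last two bounds, replace $y_i$ by $d_i$ using (3), and then apply (2). □

We now return to the notation of Section 2, with $\beta=\beta(\mathcal S,c)$.

**Lemma 5:** $s+\Delta\ge e^{-O(\beta)}$.

**Proof:** For $u\in X_0$ we have $\pi_u\ge1-x(u)/4\ge\frac12$. For $u,v\in X_0$, the events that $A$ misses $u$ and that it misses $v$ thus have covariance

$$\pi_u\pi_v\Big(\prod_{j:u,v\in S_j}(1-x_j/4)^{-1}-1\Big)\ge\frac1{16}\sum_{j:u,v\in S_j}x_j .$$

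Consequently $\mathbb ED_i^2\ge\operatorname{Var}D_i\ge\frac1{16}\sum_jx_jw_{ij}^2$. Since $\sum_ix_i(d_i+c_i)\le3$, the Cauchy–Schwarz inequality gives

$$\sum_ix_i\Big(\sum_jx_jw_{ij}^2\Big)^{1/2}\le\sqrt{48\Delta}\le7\sqrt\Delta.\tag{4}$$

If $d_i>4c_i$, then $\mathbb ED_i\ge d_i/2-c_i\ge d_i/4$, and so $\mathbb ED_i^2/(d_i+c_i)\ge d_i/20$. Hence

$$\sum_{i:d_i>4c_i}x_id_i\le20\Delta.\tag{5}$$

Set $K=160\beta$, $\lambda=16(2K+4)$, $\Lambda=2e\lambda e^{20\lambda}$ and $q=\lambda/\Lambda$. Form a list over the domain $X_0$ with an independent Poisson number of copies of each $S_i$, of mean $\Lambda x_i$. Let $R$ be a $q$-sample of the list. Unconditionally, $R$ has a Poisson number of copies of $S_i$, of mean $\lambda x_i$.

Call $u\in X_0$ *good* if it lies in at least $\lambda/4$ members of $R$. By the Chernoff bound, this fails with probability at most $e^{-\lambda/16}$. Giving each member of $R$ the value $4/\lambda$ covers the good elements fractionally. By the definition of the gap, some $T\subseteq R$ of cost at most $4\beta c(R)/\lambda$ covers them all. Thus

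$$\mathbb Ec(T)\le4\beta,\qquad\mathbb E\bar w(T)\le2e^{-\lambda/16}.$$

Apply Lemma 4 to each list, and average over the lists. By (5), $\mathbb E\sum_{i\in T}d_i\le16\beta+20\lambda\Delta$. The expected sum of the $d_i$ over the list is at most $2\Lambda$. As seen from a given copy, the remaining copies have their original Poisson distribution. So by Jensen's inequality and (4), the expected sum of the $\sigma_i$ is at most $7\Lambda^{3/2}\sqrt\Delta$. Together with Lemma 1, this gives

$$1-100s\le2Be^{-\lambda/16}+\frac{16\beta}K+\frac{2\lambda}{\ln\frac1{2eq}}+\frac{20\lambda}K\Delta+14B\Lambda^{3/2}\sqrt\Delta .$$

Each of the first three terms on the right is at most $\frac1{10}$. The remaining coefficients are $e^{O(\beta)}$, and the lemma follows. □

To obey the budget strictly, we use the enumeration technique of [KMN99].

**Algorithm 2:**

```
Record every collection of at most three sets that has cost at most L
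For all Y with |Y| = 3 and c(Y) < L do
        delete Y and the elements it covers
        delete each set of remaining weight > w(Y)/3 or of cost > L − c(Y)
        run Algorithm 1 on what is left, with budget L − c(Y)
        record Y together with the longest prefix that fits this budget
Output the heaviest recorded collection
```

**Theorem 6:** There is an absolute constant $a$ such that the following holds for every instance, with $\beta=\beta(\mathcal S,c)$. The advantage $\epsilon(\mathcal S,c)$ is at least $e^{-a\beta}$, and Algorithm 2 achieves an approximation factor of $1-\frac1e+e^{-a\beta}$ in deterministic polynomial time.

**Proof:** By Lemmas 1 and 5, $2\theta+101s\ge e^{-O(\beta)}$, so $\gamma\ge e^{-O(\beta)}$. Passing to a subsystem does not increase the gap. Hence, by Lemma 3, Algorithm 1 attains $\varphi(L)\ge\alpha\,LP$ on every subsystem, where $\alpha=1-\frac1e+e^{-a\beta}$. We take $a$ large enough that $\alpha\le\frac23$. A random choice between the two prefixes on either side of the budget has expected cost $L$ and expected weight $\varphi(L)$. This proves the first claim.

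For the second, we may assume that an optimal solution $OPT$ has more than three sets. Order its sets by repeatedly taking one that covers the most new weight, and let $Y$ be the first three. No set of $OPT\setminus Y$ is deleted, so the remaining instance has $LP\ge w(OPT)-w(Y)$. Stopping at the last prefix that fits loses at most $w(Y)/3$. The recorded collection therefore has weight at least

$$\tfrac23w(Y)+\alpha\big(w(OPT)-w(Y)\big)\ge\alpha\,w(OPT).$$

It suffices to evaluate $\mu$ to polynomially many bits. Indeed, all scaled costs and set weights in these calls are at most $1$, and $e^{-a\beta}\ge(2n)^{-O(1)}$. □

We can now justify the examples in the introduction. Suppose $S_i=S_i^1\cup\dots\cup S_i^t$, where each system $\{S_i^l\}_i$ has gap at most $\beta_0$. If $x(u)\ge1$, then $tx$ covers $u$ fractionally in one of the $t$ systems, so the gap of $\mathcal S$ is at most $t^2\beta_0$. Hitting disks by points lifts to covering by halfspaces in $\mathbb R^3$, for which $\beta_0=O(1)$ [CGKS12]. Hitting horizontal segments, or vertical ones, gives an interval matrix, for which $\beta_0=1$. Both location problems thus have approximation factor $1-\frac1e+e^{-O(t^2)}$.

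## 4 A Converse

The reduction in [KMN99] selects sets in rounds and measures progress by the number of uncovered elements. We measure it instead by the cost of their optimal fractional cover. If a round fails to reduce this cost, the dual solutions will give us a subsystem with almost no advantage.

A collection of sets is *shattered* if, for each subcollection, some element lies in those sets of the collection and in no other. Let $\mathbf 1$ denote unit costs.

**Lemma 7:** If $\epsilon(\mathcal S,\mathbf 1)\ge\epsilon>0$, then every shattered collection has $O(\epsilon^{-2})$ sets.

**Proof:** A shattered collection of $r^2$ sets, $r\geq 3$, contains the subsystem $\mathcal K_r$ that has one element for each choice of $r$ of these sets. With unit weights and budget $r$, the vector $x_i=1/r$ covers every element fractionally. Any $k$ sets miss a fraction $\binom{r^2-k}r/\binom{r^2}r$ of the elements, which is convex and nonincreasing in $k$. A random collection of expected size at most $r$ therefore misses an expected fraction of at least $(1-\frac1{r-1})^r=\frac1e-O(\frac1r)$. Thus $r=O(1/\epsilon)$. □

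The next lemma is a counterpart of Lemma 4 that recovers the exact constant $\frac1e$. It again concerns an arbitrary list of sets, with $w_{ij}=w(S_i\cap S_j)$ and $d_i=w(S_i)$. We identify an element with the set of indices of the sets containing it.

**Lemma 8:** Let $r\ge4$ be an integer, $\frac1r\le q\le\frac14$, and $\delta=2^{-60r^2}$. Suppose that every element lies in at most $r$ sets, that $d_i\le c_i$, and that $w_{ij}\le\delta\min\{c_i,c_j\}$ for $i\ne j$. If $R$ is a $q$-sample and $T$ is any random subset of $R$, then

$$e\cdot\mathbb E\bar w(T)\ge2w(X)-(1+4q)\,\mathbb Ec(T)-2^{-r}\sum_ic_i .$$

**Proof:** Scale weights and costs so that $\sum_ic_i=1$, and number the sets so that $c_1\ge c_2\ge\cdots$. Put $J=2^{8r}$ and $p=J^{-3}$, so that $2r\delta p^{-2r}\le J^{-2}$.

*Conditioning.* Let $I_1,\dots,I_{J^2}$ be $p$-samples, independent of each other and of $(R,T)$. Let $\mathcal G_i^t$ be the $\sigma$-field generated by $I_1,\dots,I_t$ and by the values $T_j$ with $j<i$ and $j\in I_1\cup\dots\cup I_t$. Put $\rho_i^t=\mathbb E[T_i\mid\mathcal G_i^t]$.

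The quantity $\sum_ic_i\mathbb E(\rho_i^t)^2$ lies in $[0,1]$, and its increments in $t$ are $\sum_ic_i\mathbb E(\rho_i^{t+1}-\rho_i^t)^2$. So for some $t<J^2$,

$$\sum_ic_i\,\mathbb E|\rho_i^{t+1}-\rho_i^t|\le1/J.\tag{6}$$

Fix this $t$, and write $\mathcal G_i=\mathcal G_i^t$ and $\rho_i=\rho_i^t$.

Call $i$ *bad* if $\rho_i>2q$. The $R_i$ are independent, and $\mathcal G_k$ reveals at most $J^2pk=k/J$ bits of $T$ in expectation. The mutual informations therefore satisfy

$$\sum_{i\le k}\mathrm I(R_i;\mathcal G_i)\le\mathrm I(R_1,\dots,R_k;\mathcal G_k)\le k/J .$$

Since $\Pr[R_i=1\mid\mathcal G_i]\ge\rho_i$, Pinsker's inequality gives $\mathrm I(R_i;\mathcal G_i)\ge2q^2\Pr[i\text{ bad}]$. Summation by parts yields

$$\sum_ic_i\Pr[i\text{ bad}]\le r^2/J.\tag{7}$$

For bad $i$ set $\xi_i=h_i=0$. For the other indices set

$$\xi_i=\frac{\rho_i-T_i}{1-\rho_i},\qquad h_i=-\ln(1-\rho_i),$$

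so that $1-T_i=(1+\xi_i)e^{-h_i}$. In all cases $|\xi_i|\le1$ and $0\le h_i\le\min\{1,(1+4q)\rho_i\}$. Write $\xi_F=\prod_{i\in F}\xi_i$.

*A cancellation estimate.* Consider a list of nonempty index sets $F$ of size at most $2r$, with fixed weights $\omega_F\ge0$ and $\mathcal G_{\max F}$-measurable multipliers $|a_F|\le1$. Suppose that, for each $i$, the sets with $\max F=i$ have total weight at most $\Gamma c_i$. Suppose also that those among them containing any given $j<i$ have total weight at most $\Gamma\delta c_i$. We claim that

$$\Big|\sum_F\omega_F\,\mathbb E[a_F\xi_F]\Big|\le5\Gamma/J.\tag{8}$$

Let $Y_i=\sum_{\max F=i}\omega_Fa_F\,\xi_{F\setminus\{i\}}$, so that $|Y_i|\le\Gamma c_i$. Obtain $\hat Y_i$ by keeping only the terms with $F\setminus\{i\}\subseteq I_{t+1}$ and dividing each by $p^{|F|-1}$. Then $\hat Y_i$ is $\mathcal G_i^{t+1}$-measurable.

Given $T$ and $I_1,\dots,I_t$, the mean of $\hat Y_i$ is $Y_i$. Two of its terms are correlated only if their index sets share some $j<i$. Its variance is thus at most $p^{-2r}\cdot\Gamma c_i\cdot2r\Gamma\delta c_i$, and so $\mathbb E|\hat Y_i-Y_i|\le\Gamma c_i/J$. Also, $|\mathbb E[\xi_i\mid\mathcal G_i^{t+1}]|\le2|\rho_i^{t+1}-\rho_i|$. Therefore

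$$|\mathbb E[\xi_iY_i]|\le\mathbb E|\hat Y_i-Y_i|+2\,\mathbb E\big[|\rho_i^{t+1}-\rho_i|\,|\hat Y_i|\big]\le\frac{3\Gamma c_i}J+2\Gamma c_i\,\mathbb E|\rho_i^{t+1}-\rho_i| .$$

Summing over $i$ and using (6) proves (8).

*The uncovered weight.* The product $\prod_{i\in u}(1+\xi_i)e^{-h_i}$ is at most the indicator that $T$ misses $u$, plus the number of bad indices in $u$. We use (7), the inequality $e^{1-h}\ge2-h$, and the expansion $0\le\prod_{i\in u}(1+\xi_i)=\sum_{F\subseteq u}\xi_F$, to get

$$e\cdot\mathbb E\bar w(T)\ge\sum_uw_u\sum_{F\subseteq u}\mathbb E\Big[\xi_F\Big(2-\sum_{i\in u}h_i\Big)\Big]-\frac{3r^2}J .$$

The terms with $F=\emptyset$ contribute at least $2w(X)-(1+4q)\mathbb Ec(T)$.

For $F\ne\emptyset$, first keep only the $h_i$ with $i\le\max F$. The resulting multiplier is $\mathcal G_{\max F}$-measurable and has absolute value at most $2r$. By (8) with $\Gamma=2^r$, these terms total at most $10r2^r/J$ in absolute value.

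What remains is $-\sum_i\mathbb E[h_iZ_i]$, where

$$Z_i=\sum_{u\ni i}w_u\sum_{\emptyset\ne F\subseteq u,\ \max F<i}\xi_F .$$

By Cauchy–Schwarz, its absolute value is at most $(\sum_i\mathbb EZ_i^2/c_i)^{1/2}$. Expanding the squares gives terms $\xi_F\xi_{F'}$ of weight $w_uw_v/c_i$, where $u,v\ni i$, $F\subseteq u$ and $F'\subseteq v$. The terms with $F\cap F'\ne\emptyset$ have total weight at most

$$4^r\sum_i\frac1{c_i}\sum_{u\ni i}w_u\sum_{j\in u\setminus\{i\}}w_{ij}\le r4^r\delta .$$

To the other terms we apply (8), with index sets $F\cup F'$. Fix their maximum $l$. At the price of a factor $2$, assume $l\in F$. The total weight is then at most

$$2\cdot4^r\sum_{u\ni l}w_u\sum_{i\in u}\frac{d_i}{c_i}\le2r4^rc_l .$$

Now fix $j<l$. The terms with $j\in F$ weigh at most $2r4^rw_{lj}\le2r4^r\delta c_l$. The terms with $j\in F'$ weigh at most

$$2\cdot4^r\sum_{u\ni l}w_u\sum_{i\in u,\ i>l}\frac{w_{ij}}{c_i}\le2r4^r\delta c_l .$$

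So (8) applies with $\Gamma=4r4^r$, and $\sum_i\mathbb EZ_i^2/c_i\le21r4^r/J$. The total error is at most

$$\frac{3r^2}J+\frac{10r2^r}J+\Big(\frac{21r4^r}J\Big)^{1/2}\le2^{-r}.\qquad\square$$

We shall use the net theorem [HW87, BEHW89] in the following form. Given a probability measure and a family of ranges of VC-dimension at most $\kappa\geq 1$, a sample of $O(\frac\kappa\alpha\log\frac2\alpha+\frac1\alpha\log\frac1\zeta)$ independent points meets every range of measure at least $\alpha$, with probability at least $1-\zeta$. Our points are the indices of sets and our ranges are the elements, so Lemma 7 bounds $\kappa$.

**Lemma 9:** Suppose $\epsilon(\mathcal S,c)\ge\epsilon$ and $\epsilon(\mathcal S,\mathbf 1)\ge\epsilon$, where $\epsilon>0$. Let $\eta=1/\lceil6/\epsilon\rceil$. There is $b=O(\epsilon^{-15})$ with the following property. Let $x$ be an optimal fractional cover of a subsystem, and let $A$ contain each $S_i$ independently with probability $1-e^{-bx_i}$. Then the optimal fractional cover of the elements missed by $A$ has expected cost at most $(1-\eta)\,c\cdot x$.

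**Proof:** Set $\nu=\eta^{-3}$, $r=4\nu$, $\delta=2^{-60r^2}$ and $\zeta=\eta/(3\nu^2)$. Let $\kappa=O(\epsilon^{-2})$ be the bound of Lemma 7. Let $b$ be a large constant times $\frac\kappa\zeta\log\frac1{\delta\zeta}$, which is $O(\epsilon^{-15})$. Scale so that $c\cdot x=1$, and suppose that the conclusion fails.

For each outcome $A$, let $y^A$ be an optimal dual solution of the residual covering problem. It is supported on the elements missed by $A$, and $y^A(S_i)\le c_i$ for all $i$. Define weights $w=\mathbb Ey^A$. Then

$$w(X)\ge1-\eta,\qquad\sum_uw_ux(u)=\sum_ix_iw(S_i)\le1 .$$

Since $x(u)\ge1$ for every element, those with $x(u)>2$ weigh at most $\eta$. Delete them. Now $1-2\eta\le w(X)\le1$, and $1\le x(u)\le2$ throughout.

Let $N(i)=\{j:w_{ij}>\delta c_i\}$, which may contain $i$ itself. Since $\sum_jx_jw_{ij}\le2c_i$, the total $x$-value $M_i$ of $N(i)$ is at most $2/\delta$. Put $n_i(u)=\sum_{j\in N(i)\cap u}x_j$. We claim that, with probability at least $1-\zeta$, every element missed by $A$ has $n_i(u)\le\zeta$.

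This is trivial if $M_i\le\zeta$. Otherwise, view the part of $A$ in $N(i)$ as a Poisson number, of mean $bM_i$, of independent draws proportional to $x$. There are at least $bM_i/2$ draws, except with probability $e^{-b\zeta/8}\le\zeta/2$. The net theorem, with $\alpha=\zeta/M_i$ and failure probability $\zeta/2$, proves the claim.

It follows that $\sum_{u\in S_i}w_un_i(u)=\mathbb E\sum_{u\in S_i}y_u^An_i(u)\le3\zeta c_i$, and hence

$$\sum_i\sum_{j\in N(i)}x_ix_jw_{ij}\le3\zeta.\tag{9}$$

Now form a fresh list with an independent Poisson number of copies of each $S_i$, of mean $\nu x_i$. Discard every element that lies in more than $r$ members of the list. By Chebyshev's inequality, this loses expected weight at most $\frac1{2\nu}\le\eta$. Also discard every element that lies in two distinct members that are copies of $S_i$ and $S_j$ with $j\in N(i)$. By (9), this loses expected weight at most $3\zeta\nu^2=\eta$. The list and the remaining domain $X'$ satisfy the hypotheses of Lemma 8, and $W=\mathbb Ew(X')$ lies in $[1-4\eta,1]$.

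Let $R$ be an $\eta$-sample of the list, and put $\lambda=\eta\nu=\eta^{-2}$. Consider the subsystem with the sets occurring in $R$, domain $X'$, weights $w$, and budget $c(R)/\lambda$, where $c(R)$ counts all copies. Give each copy the value $1/\lambda$, capping the total for each set at $1$. This is feasible for (1). Unconditionally, the number of members of $R$ containing a given element is Poisson with mean at least $\lambda$. Hence $\mathbb E\,LP\ge W-\lambda^{-1/2}=W-\eta$.

The assumed advantage gives a random $T\subseteq R$ such that, on the domain $X'$,

$$\mathbb Ec(T)\le1,\qquad\mathbb E\bar w(T)\le W-\Big(1-\frac1e+\epsilon\Big)(W-\eta)\le\frac1e-\epsilon+\eta .$$

On the other hand, Lemma 8, averaged over the lists, gives

$$e\cdot\mathbb E\bar w(T)\ge2(1-4\eta)-(1+4\eta)-2^{-r}\nu\ge1-13\eta .$$

Together these imply $\epsilon\le(1+13/e)\eta<6\eta$, a contradiction. □

**Theorem 10:** If $\epsilon(\mathcal S,c)\ge\epsilon$ and $\epsilon(\mathcal S,\mathbf 1)\ge\epsilon$, where $\epsilon>0$, then $\beta(\mathcal S,c)=O(\epsilon^{-16})$.

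**Proof:** Take a subsystem with fractional optimum $\tau$. Select sets as in Lemma 9, delete the covered elements, solve the LP again, and repeat. With probability $1$, all elements are eventually covered. The expected total cost is at most $\sum_{k\ge0}b(1-\eta)^k\tau=b\tau/\eta$. □

Theorems 6 and 10 together give the characterization.

**Corollary 11:** On any class of set systems, $\beta(\mathcal S)$ is bounded above if and only if $\epsilon(\mathcal S)$ is bounded away from $0$. The same holds for $\beta(\mathcal S,\mathbf 1)$ and $\epsilon(\mathcal S,\mathbf 1)$.

This is a statement about the two relaxations. It does not address approximation algorithms that are not measured against them.

## 5 A Lower Bound

We show that no polynomial time algorithm can avoid the exponential dependence in Theorem 6, unless $P=NP$. We use the hardness of Label Cover [ALMSS98, R98], in the regular form of [F98].

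An instance of Label Cover is a biregular bipartite graph with sides $U$ and $V$, with a map $\pi_f$ from left labels to right labels on each edge $f$. A labeling satisfies $f$ if $\pi_f$ sends the label of its left end to that of its right end. There is a constant $C$ such that, for each $\gamma\in(0,\frac12)$, it is NP-hard to distinguish fully satisfiable instances from those in which at most a $\gamma$ fraction of the edges can be satisfied. This holds with all degrees and label sets of size at most $\gamma^{-C}$.

**Theorem 12:** There is a constant $a'>0$ such that, for every sufficiently large $\beta$, it is NP-hard to approximate maximum coverage within $1-\frac1e+e^{-a'\beta}$ on systems with $\beta(\mathcal S)\le\beta$. This holds even with unit costs and weights.

**Proof:** Fix an integer $t\ge2$ and put $\gamma=t^{-7}$. For each $v\in V$, create a probability space of points $(f_1,\dots,f_t,g)$. The $f_l$ are independent uniform edges at $v$, and $g$ is a uniform function from right labels to $\{1,\dots,t\}$. For each $u\in U$ and left label $\sigma$, create a set $S_{u,\sigma}$. It contains a point if, for some $l$, the left end of $f_l$ is $u$ and $g(\pi_{f_l}(\sigma))=l$. The budget is $|U|$.

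A satisfying labeling covers every point: take $l$ to be the value of $g$ on the label of $v$.

Now suppose that at most a $\gamma$ fraction of the edges can be satisfied. Choose any $|U|$ sets, and let $\Sigma_u$ be the labels chosen at $u$. Take a random point of a random $v$. The left end $u_l$ of $f_l$ is uniform in $U$, so $\mathbb E|\Sigma_{u_l}|=1$. Put $B_l=\pi_{f_l}(\Sigma_{u_l})$.

The probability that some $|\Sigma_{u_l}|$ exceeds $t^2$ is at most $1/t$. For $l\ne l'$, the probability that both lists have size at most $t^2$ and $B_l\cap B_{l'}\ne\emptyset$ is at most $t^4\gamma$. Otherwise, label each $u$ at random from $\Sigma_u$, and label each $v$ by projecting an independent random label from the list of a random neighbor. This would satisfy more than a $\gamma$ fraction of the edges in expectation. Hence the $B_l$ are pairwise disjoint, except with probability at most $2/t$.

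When they are disjoint, the point is missed with probability $(1-\frac1t)^{\sum_l|B_l|}$ over the choice of $g$. By Jensen's inequality, the covered fraction is at most

$$1-\Big(1-\frac1t\Big)^t+\frac2t\le1-\frac1e+\frac3t .$$

Each space is met by at most $M=\lceil\gamma^{-2C}\rceil$ sets. By Hoeffding's inequality and a union bound, some multiset of $Mt^2$ of its points estimates the coverage of each of the at most $2^M$ subcollections to within $1/t$. We find such a multiset by exhaustive search, in time depending only on $t$, and use its members as the elements.

The two cases now have covered fractions $1$ and at most $1-\frac1e+\frac4t$. Every set has $t^{O(1)}$ elements, so $\beta(\mathcal S)=O(\log t)$ by [C79]. Taking $t=e^{\Theta(\beta)}$ proves the theorem. □

Finally, the systems $\mathcal K_r$ of Lemma 7 show unconditionally that both of our bounds on the advantage have the right form.

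For the lower bound, replace the elements of $\mathcal K_r$ by a multiset of $r^4$ of them that estimates every coverage to within $1/r$, as above. The resulting system has gap at most $1+4\ln r$ and advantage $O(1/r)$. So the advantage can be exponentially small in the gap.

For the upper bound, $\mathcal K_r$ itself has gap at least $r-1$, since a cover needs $r^2-r+1$ sets while a fractional cover costs $r$. Each of its elements lies in $r$ sets, so independent rounding gives advantage at least $\frac1e-(1-\frac1r)^r=\Omega(1/r)$. The best exponent in Theorem 10 therefore lies between $1$ and $16$.
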